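# A short proof of global convergence of a modified Newton's method for best rank-one tensor approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tensor computation; Rank-one approximation; Modified Newton's method; Armijo line search; Global convergence

**Abstract.** This paper gives a short proof of the global convergence theorem of Chang, Sun and Chen for their modified Newton's method for best rank-one approximation of a real tensor. One inner product computation shows that the normalized outer product, after a tangent step $h$, lies within $\|h\|^2$ of its linearization. The theorem then follows by summing an explicit inequality. As in the original algorithm, the initial objective value is assumed positive. The proof also gives an explicit bound on the sum of the squared projected gradients, so every accumulation point of the iterates is a Karush–Kuhn–Tucker point.

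## 1. Introduction

Best rank-one approximation is one of the basic problems of tensor computation. We work with third order tensors, and treat higher orders in Section 4.

Let $\mathscr A=(a_{ijk})\in\mathbb R^{I_1\times I_2\times I_3}$. Tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The outer product $x\circ y\circ z$ has entries $x_iy_jz_k$, so that

$$\langle x\circ y\circ z,\;x'\circ y'\circ z'\rangle=(x^Tx')(y^Ty')(z^Tz').\tag{1.1}$$

Let $S$ be the set of triples $\omega=(x,y,z)$ of unit vectors. Finding a nearest rank-one tensor to $\mathscr A$ amounts to maximizing the generalized Rayleigh quotient (see [9]):

$$\max_{\omega\in S}\ \mathrm{GRQ}(\omega),\qquad \mathrm{GRQ}(\omega)=\langle\mathscr A,\,x\circ y\circ z\rangle.\tag{1.2}$$

Define $b(\omega)=(b_1,b_2,b_3)$ by

$$b_1^Tu=\langle\mathscr A,u\circ y\circ z\rangle,\quad b_2^Tv=\langle\mathscr A,x\circ v\circ z\rangle,\quad b_3^Tw=\langle\mathscr A,x\circ y\circ w\rangle$$

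for all $u,v,w$. The Karush–Kuhn–Tucker (KKT) points of (1.2) are the points $\omega\in S$ with

$$b(\omega)=\lambda\omega,\qquad\lambda=\mathrm{GRQ}(\omega).\tag{1.3}$$

Zhang and Golub [9] proposed a Newton method for (1.3). Chang, Sun and Chen [5] modified its matrix and added an Armijo line search [3]. Their main theorem [5, Theorem 3.1] says that the residual of (1.3) along the iterates has lower limit zero. They prove it with two asymptotic expansions, a summation, and an argument by contradiction about the steplengths.

Two general methods also lead to this theorem.

- **The accumulation point method.** One differentiates the objective along the search curve, extracts a convergent subsequence, and derives a contradiction if its limit is not stationary. The shortest version we know, found in Polak [7], shows by continuity that the gain is bounded away from zero near such a limit. For versions on manifolds that allow accelerated steps, see [1] and [2, Theorem 4.3.1].
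- **The quadratic bound method.** Boumal, Absil and Cartis [4] bound the error of the linear model by a quadratic, deduce a lower bound on the Armijo steplength, and sum. The main work is the quadratic bound [4, Lemma 4 and Appendix B]. It comes from a Lipschitz condition on the gradient and from Taylor estimates for the retraction on a compact part of the tangent bundle.

We follow the outline of the second method. Its backtracking and summation steps are classical. Our contribution is Lemma 2.1, which obtains the quadratic bound by computing a single distance in the space of tensors, where the objective is linear. Second-order bounds on retractions in the ambient space are a familiar tool; see Schneider and Uschmajew [8, Theorem 2.10]. The closest explicit computation we know is that of Jiang, Ma, So and Zhang [6, Lemma A.2] for the polar retraction, which includes normalization on one sphere. We have not found the outer product inequality (2.3) in the literature.

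With this lemma, one inequality gives both termination of the line search and convergence. The proof that the residuals tend to zero needs no differentiation of the objective, asymptotic expansion, compactness, subsequence or contradiction, and it cites no earlier convergence result.

Section 2 recalls the algorithm and proves the lemma. Section 3 proves global convergence. Section 4 covers the unsymmetric algorithm and higher orders, and Section 5 concludes.

## 2. The modified Newton's method

### 2.1. Projection and normalization

For $\omega=(x,y,z)\in S$, call $h=(u,v,w)$ *tangent at $\omega$* if $x^Tu=y^Tv=z^Tw=0$. The orthogonal projector onto the tangent vectors is

$$P=\mathrm{diag}(I-xx^T,\;I-yy^T,\;I-zz^T).$$

With $\lambda=\mathrm{GRQ}(\omega)$ we have $b_1^Tx=b_2^Ty=b_3^Tz=\lambda$. Hence

$$Pb(\omega)=b(\omega)-\lambda\omega,\qquad b(\omega)^TPb(\omega)=\|Pb(\omega)\|^2.\tag{2.1}$$

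The operator $U$ divides each of three nonzero vectors by its norm.

**Lemma 2.1.** *If $\omega\in S$ and $h$ is tangent at $\omega$, then $U(\omega+h)$ is defined and*

$$\mathrm{GRQ}(U(\omega+h))\ \ge\ \mathrm{GRQ}(\omega)+b(\omega)^Th-\|\mathscr A\|\,\|h\|^2.\tag{2.2}$$

**Proof.** Write $h=(u,v,w)$ and $s=\|h\|^2$, and put

$$X=(x+u)\circ(y+v)\circ(z+w),\qquad L=x\circ y\circ z+u\circ y\circ z+x\circ v\circ z+x\circ y\circ w.$$

By (1.1), the eight terms in the expansion of $X$ are pairwise orthogonal, and $L$ is the sum of four of them. Therefore

$$\langle X,L\rangle=\|L\|^2=1+s,\qquad 1\le\|X\|^2=(1+\|u\|^2)(1+\|v\|^2)(1+\|w\|^2)\le e^s.$$

In particular $U(\omega+h)$ is defined, and $2/\|X\|\ge 2e^{-s/2}\ge 2-s$. Thus

$$\left\|\frac{X}{\|X\|}-L\right\|^2=1-(1+s)\left(\frac{2}{\|X\|}-1\right)\le 1-(1+s)(1-s)=s^2.\tag{2.3}$$

Since $\langle\mathscr A,X/\|X\|\rangle=\mathrm{GRQ}(U(\omega+h))$ and $\langle\mathscr A,L\rangle=\mathrm{GRQ}(\omega)+b(\omega)^Th$, the Cauchy–Schwarz inequality gives (2.2). □

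### 2.2. Symmetric modified Newton's algorithm

Let $A_1,A_2,A_3$ be the matrices obtained by contracting $\mathscr A$ with $x$, $y$, $z$ in its first, second and third index, respectively. Put

$$\bar J_\gamma(\lambda,\omega)=\begin{pmatrix}-\lambda I&\gamma A_3&\gamma A_2\\ \gamma A_3^T&-\lambda I&\gamma A_1\\ \gamma A_2^T&\gamma A_1^T&-\lambda I\end{pmatrix}.$$

The following is Algorithm 2.1 of [5], with its two acceptance tests written as one. That paper takes $c<\frac12$; we allow $c<1$.

**Algorithm 2.1** (Chang, Sun and Chen). Fix $c,\beta,\rho\in(0,1)$, a positive integer $M$, and $\omega^0\in S$ with $\mathrm{GRQ}(\omega^0)>0$. At iteration $p=0,1,2,\dots$, write $\lambda^p=\mathrm{GRQ}(\omega^p)$ and $g^p=Pb(\omega^p)$. A pair $(\alpha,\delta\omega)$ *passes* if $U(\omega^p+\alpha\,\delta\omega)$ is defined and

$$\mathrm{GRQ}(U(\omega^p+\alpha\,\delta\omega))\ \ge\ \lambda^p+\frac{c\alpha}{\lambda^p}\|g^p\|^2.\tag{2.4}$$

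- *Newton step.* For $\gamma=1,\rho,\dots,\rho^M$ in turn, try to solve $\bar J_\gamma(\lambda^p,\omega^p)\,\delta\omega=-g^p$. Accept the first pair $(1,\delta\omega)$ so obtained that passes.
- *Line search step.* If there is none, accept the first pair $(\alpha,g^p/\lambda^p)$ that passes, trying $\alpha=1,\beta,\beta^2,\dots$.

Denote the accepted pair by $(\alpha^p,\delta\omega^p)$, and set $\omega^{p+1}=U(\omega^p+\alpha^p\delta\omega^p)$.

The lemma gives an explicit range of steplengths that pass.

**Theorem 2.1.** *If $\lambda^p>0$, then $(\alpha,g^p/\lambda^p)$ passes whenever $0<\alpha\le(1-c)\lambda^p/\|\mathscr A\|$. In particular, the line search terminates.*

**Proof.** Put $t=\alpha/\lambda^p$, so that $1-t\|\mathscr A\|\ge c$. By (2.1) and Lemma 2.1 with $h=tg^p$,

$$\mathrm{GRQ}(U(\omega^p+tg^p))\ \ge\ \lambda^p+t(1-t\|\mathscr A\|)\|g^p\|^2\ \ge\ \lambda^p+ct\|g^p\|^2.\qquad\square$$

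## 3. Global convergence analysis

**Theorem 3.1.** *Let $c,\beta\in(0,1)$, and let $\omega^0\in S$ satisfy $\lambda^0>0$. Then Algorithm 2.1 is well defined, and*

$$\sum_{p=0}^\infty\|Pb(\omega^p)\|^2\ \le\ K:=\frac{\|\mathscr A\|\,(\|\mathscr A\|-\lambda^0)}{\beta c(1-c)}.\tag{3.1}$$

*In particular, $\lim_{p\to\infty}\|Pb(\omega^p)\|=0$.*

**Proof.** By Theorem 2.1, (2.4) and induction, every iterate exists and $\lambda^p\ge\lambda^0>0$. By Cauchy–Schwarz, $\lambda^p\le\|\mathscr A\|$. At every iteration,

$$\frac{\alpha^p}{\lambda^p}\ \ge\ \frac{\beta(1-c)}{\|\mathscr A\|}.$$

Indeed, if $\alpha^p=1$, as in every Newton step, this follows from $\lambda^p\le\|\mathscr A\|$. Otherwise the line search rejected $\alpha^p/\beta$, and it follows from Theorem 2.1. Hence (2.4) gives

$$\lambda^{p+1}-\lambda^p\ \ge\ \frac{\beta c(1-c)}{\|\mathscr A\|}\,\|g^p\|^2.$$

The left sides sum to at most $\|\mathscr A\|-\lambda^0$, which proves (3.1). □

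This contains [5, Theorem 3.1], with a limit in place of the lower limit. That theorem is formally stated under the assumptions of a lemma which include $\|Pb(\omega^p)\|\ge\varepsilon$, the hypothesis to be contradicted. Theorem 3.1 gives the intended conclusion without that hypothesis.

The KKT statement follows at once. The nondecreasing bounded sequence $\lambda^p$ has a limit $\bar\lambda>0$, and the iterates have an accumulation point because $S$ is compact. By (2.1) and continuity, every accumulation point $\bar\omega$ satisfies $\mathrm{GRQ}(\bar\omega)=\bar\lambda$ and $b(\bar\omega)=\bar\lambda\bar\omega$, which is (1.3).

The bound (3.1) also gives the rate

$$\min_{0\le p<N}\|Pb(\omega^p)\|\le\sqrt{K/N}\qquad(N\ge1).$$

As in [5], global convergence means convergence to stationarity from any admissible starting point. We do not assert that $\bar\omega$ is a global maximizer or that the whole sequence $\omega^p$ converges.

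## 4. Unsymmetric algorithm and higher orders

The proof uses only two facts about an accepted Newton step: it has $\alpha^p=1$ and it satisfies (2.4). Theorem 3.1 therefore holds for any rule that proposes finitely many trial directions per iteration, with the same test and line search. This includes the unsymmetric algorithm of [5, Section 4], which omits the factor $\gamma$ from the blocks of $\bar J_\gamma$ below the diagonal.

For a real tensor of order $d$, define $S$, $\mathrm{GRQ}$, $b$, $P$ and $U$ with $d$ blocks. In Lemma 2.1, the expansion of $X$ now has $2^d$ pairwise orthogonal terms. Let $L$ be the sum of the $d+1$ terms containing at most one block of $h$. Again $\langle X,L\rangle=\|L\|^2=1+s$ and $1\le\|X\|^2\le e^s$, so (2.3) is unchanged. Theorems 2.1 and 3.1 thus hold for every order, with the same assumptions and constants.

## 5. Conclusions

Global convergence of the modified Newton's method, from a starting point with positive objective value, reduces to the distance computation (2.3). It yields an explicit admissible steplength and the bound (3.1), in which the tensor enters only through $\|\mathscr A\|$ and $\lambda^0$. The argument relies on multilinearity, so it does not replace the results of [1,2,4] for general smooth objectives.

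## References

[1] P.-A. Absil, K.A. Gallivan, Accelerated line-search and trust-region methods, SIAM J. Numer. Anal. 47 (2009) 997–1018.

[2] P.-A. Absil, R. Mahony, R. Sepulchre, Optimization Algorithms on Matrix Manifolds, Princeton University Press, 2008.

[3] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math. 16 (1966) 1–3.

[4] N. Boumal, P.-A. Absil, C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, IMA J. Numer. Anal. 39 (2019) 1–33. Numbering as in arXiv:1605.08101.

[5] J. Chang, W. Sun, Y. Chen, A modified Newton's method for best rank-one approximation to tensors, Appl. Math. Comput. 216 (2010) 1859–1867.

[6] B. Jiang, S. Ma, A.M.-C. So, S. Zhang, Vector transport-free SVRG with general retraction for Riemannian optimization: complexity analysis and practical implementation, arXiv:1705.09059, 2017.

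[7] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, 1971.

[8] R. Schneider, A. Uschmajew, Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality, SIAM J. Optim. 25 (2015) 622–646.

[9] T. Zhang, G.H. Golub, Rank-one approximation to high order tensors, SIAM J. Matrix Anal. Appl. 23 (2001) 534–550.
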